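# The Price of Separating Moving Horizon Estimation from Control for Linear-Quadratic Systems Subject to Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how much performance is lost under bounded disturbances when estimation and control are solved independently instead of simultaneously. The setting is a linear system with a quadratic cost, standard Riccati assumptions and no state or input constraints. Performance is averaged over time. We construct moving horizon estimators that do not know the control cost and whose errors do not depend on the input, and we connect them to a nominal predictive controller. As the backward and forward windows grow, the worst-case power gain comes within a factor **4/3** of the best attainable by any causal output feedback. For disturbances in a known compact shift-invariant class, the worst-case average cost comes within a factor **4**. No other such estimator can lower either constant. The first bound extends to differentiable nonlinear systems with small additive disturbances on every state. Examples show that the usual least-squares estimate can lose a factor of order $n^2$ in dimension $n$, and that no constant holds for general Lipschitz nonlinear systems.

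## 1 Introduction

Model predictive control (*MPC*) needs the current state and a forecast of the disturbances [1]. When only noisy outputs are measured, these are commonly supplied by moving horizon estimation (*MHE*) [2]. The two algorithms are usually designed independently, so that one estimator serves any control objective. For linear systems with quadratic costs and white Gaussian noise, the separation principle says that this loses nothing.

The principle fails for worst-case disturbances. The estimator inside an $H_\infty$ controller depends on the control cost [3, 4]. Robust output-feedback *MPC*, as in Mayne et al. [5], keeps the two designs apart and guarantees stability, but does not bound the distance from optimality.

This has motivated simultaneous formulations. Copp and Hespanha [6] solve one min-max problem over a backward and a forward window. Deniz et al. [7] minimise a weighted sum of the estimation and control costs, relate the window lengths to stability, and report simulations in which the simultaneous scheme outperforms the independent one. Schiller et al. [8] give small-gain conditions for the local stability of both kinds of scheme. These works leave open how large the advantage of a simultaneous design can be.

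Partial answers exist. Constant-factor comparisons of nominal and minimax decisions go back to Witsenhausen [9]. In static problems, any estimate consistent with the data is within a factor 2 of optimal [10], and deleting one entry of a $2\times2$ matrix raises its norm by a factor of at most $2/\sqrt3$ [11]. Hassibi and Kailath [12] bound the $H_\infty$ norm of least-squares estimators of the measured signal. Bozkurt et al. [13] bound the loss of certainty equivalence in stochastic systems. Simchowitz et al. [14] compete with linear controllers under adversarial disturbances, but their algorithm uses the cost, which depends only on measured outputs and inputs. To our knowledge, no dimension-free worst-case ratio was known for an estimator that ignores the cost.

In this article we find the sharp ratio for unconstrained linear-quadratic problems with time-averaged performance. With long windows, a suitable independent estimator followed by nominal *MPC* loses at most a factor 4/3 in power gain (Theorem 1), and at most 4 under hard disturbance bounds (Theorem 2). These are the squares of the two static constants, so dynamics and causality add no further loss. Both constants are sharp for this architecture, and linear time-invariant estimators achieve no constant for the power gain (Theorem 3).

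The construction takes up a suggestion of Deniz et al. [7], that the forward window be designed to improve the estimation. The estimator forecasts what *MHE* will later report about the present state and the coming disturbances. It keeps its forecast errors uncorrelated with the available data, whatever the disturbances do. The technique is the deterministic calibration of Kakade and Foster [15] and the defensive forecasting of Vovk et al. [16]. That calibrated forecasts serve many decision makers at once is also a known idea [17, 18]. Here, however, the state is never revealed, so the estimator cannot be calibrated against it. We show that calibrating against *MHE* suffices.

The paper is organised as follows. Section 2 states the problem. Section 3 gives the estimators, the controller and the main results. Section 4 proves the lower bounds through examples, and Section 5 concludes. The remaining proofs are in the appendices.

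## 2 Preliminaries and setup

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $|x|_Q^2=x^\top Qx$, and $\|M\|$ for the Frobenius or Hilbert–Schmidt norm. For a sequence, $\|a\|_\infty=\sup_k|a_k|$ and $\|a\|_T^2=\sum_{k=0}^{T-1}|a_k|^2$. The operator $r\otimes\phi$ maps $g$ to $r\langle\phi,g\rangle$. We abbreviate finite-dimensional linear time-invariant to *LTI*.

### 2.2 Problem statement

Consider the system

$$
x_{k+1}=Ax_k+Bu_k+Gw_k,\qquad y_k=Cx_k+v_k,\qquad z_k=Hx_k+Du_k, \tag{1}
$$

with $x_k\in\mathbb R^n$ and disturbance $d_k=(w_k,v_k)$. The control stage cost is $|z_k|^2$ and the estimation stage cost is $|d_k|^2$. Other positive definite disturbance weights are absorbed by scaling.

A *controller* $\kappa$ is a sequence of maps $u_k=\kappa_k(y_0,\dots,y_k)$. A *disturbance class* $\mathcal D$ is a nonempty set of sequences $d$ that is compact in the product topology and invariant under the left shift. The usual example is $w_k\in\mathcal W$, $v_k\in\mathcal V$ with $\mathcal W,\mathcal V$ compact. A controller is *admissible* for $\mathcal D$ if $(x,u)$ is bounded uniformly over $d\in\mathcal D$ and over each bounded set of initial states. For $\Gamma\ge0$, define

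$$
J_\Gamma(\kappa,\mathcal D)=\sup_{r>0}\ \limsup_{T\to\infty}\ \sup_{|x_0|\le r,\ d\in\mathcal D}\ \frac{\|z\|_T^2-\Gamma\|d\|_T^2}{T}. \tag{2}
$$

We use two criteria.

- The *power gain* $\Gamma(\kappa)$ is the infimum of those $\Gamma$ such that, for every ball $\mathcal D=\{\|d\|_\infty\le r\}$, the controller is admissible and $J_\Gamma(\kappa,\mathcal D)\le0$. For a stabilising LTI controller it is the squared $H_\infty$ norm from $d$ to $z$.
- The *worst-case average cost* over a known class $\mathcal D$ is $J_0(\kappa,\mathcal D)$.

Their infima over all admissible Borel controllers are denoted by $\Gamma^*$ and $J^*(\mathcal D)$. These are the benchmarks for simultaneous design. They allow unlimited memory, nonlinearity and knowledge of the cost.

### 2.3 Relationship with MHE and MPC

An estimator maps past inputs and outputs to an estimate $\hat x_k$ and forecasts $\hat w_{k|k},\dots,\hat w_{k+N_c-1|k}$. Nominal *MPC* then solves

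$$
\begin{aligned}
\min\quad&\sum_{j=0}^{N_c-1}|H\tilde x_j+D\tilde u_j|^2+|\tilde x_{N_c}|^2_{X_0}\\
\text{s.t.}\quad&\tilde x_0=\hat x_k,\qquad \tilde x_{j+1}=A\tilde x_j+B\tilde u_j+G\hat w_{k+j|k},
\end{aligned} \tag{3}
$$

and applies $u_k=\tilde u_0$. The terminal weight $X_0\succeq0$ is fixed and may be zero. Problem (3) involves neither the sensors nor a maximisation.

**Definition 1.** An estimator is *independent* if it is designed without knowledge of $(H,D)$ and if, for given $x_0$ and $d$, the error $x_k-\hat x_k$ and the forecasts do not depend on the inputs applied.

## 3 Stability and performance under bounded disturbances

We first construct the estimators, then derive two properties of the controller, and finally compare their interconnection with the benchmarks.

### 3.1 Estimation problem

**Assumption 1.** The pair $(A,C)$ is detectable and $(A,G)$ is reachable.

The filter Riccati equation then has a solution $P\succ0$ with

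$$
S=CPC^\top+I,\quad L=PC^\top S^{-1},\quad F=A(I-LC),\quad P=APF^\top+GG^\top, \tag{4}
$$

and $F$ is Schur stable [19]. Define the prior estimate and the innovation by

$$
\bar x_{k+1}=A(\bar x_k+L\varepsilon_k)+Bu_k,\qquad \varepsilon_k=y_k-C\bar x_k,\qquad \bar x_0=0. \tag{5}
$$

The error $e_k=x_k-\bar x_k$ satisfies

$$
e_{k+1}=Fe_k+Gw_k-ALv_k,\qquad \varepsilon_k=Ce_k+v_k, \tag{6}
$$

so neither $e$ nor $\varepsilon$ depends on the input. Both of our estimators have the form

$$
(\hat x_k,\hat w_{k|k},\dots,\hat w_{k+N_c-1|k})=(\bar x_k+L\varepsilon_k,0,\dots,0)+p_k, \tag{7}
$$

where $p_k$ is computed from $\varepsilon_0,\dots,\varepsilon_k$ alone. They are therefore independent. The choice $p_k=0$ gives the usual least-squares estimate.

The correction $p_k$ forecasts a *target* $s_k$, which a backward window of length $N_e\ge1$ supplies by time $k+N_e$. At time $k$ we are given a compact convex set $\mathcal P_k$ and a continuous *feature map* $p\mapsto\phi_k(p)$ into a Hilbert space. Write

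$$
r_k=s_k-p_k,\qquad \phi_k=\phi_k(p_k),\qquad R_k=\sum_{0\le j\le k-N_e}r_j\otimes\phi_j .
$$

Choose $p_k\in\mathcal P_k$ such that

$$
(s-p_k)^\top R_k\,\phi_k(p_k)\le0\qquad\forall s\in\mathcal P_k. \tag{8}
$$

Any fixed point of $p\mapsto\operatorname{proj}_{\mathcal P_k}(p+R_k\phi_k(p))$ satisfies (8), and one exists by Brouwer's theorem. The next lemma is the defensive forecasting argument [16], adapted to delayed targets that may leave $\mathcal P_k$.

**Lemma 1.** *If $|r_k|\le\alpha$ and $|\phi_k|\le\beta$ for all $k$, then*

$$
\Big\|\sum_{k<T}r_k\otimes\phi_k\Big\|\le\alpha\beta\sqrt{2N_eT}+2\beta\sum_{k<T}\operatorname{dist}(s_k,\mathcal P_k).
$$

**Proof.** Let $U_k=\sum_{0\le j<k}r_j\otimes\phi_j$. Then $R_k=U_{k-N_e+1}$ and $\|U_k-R_k\|\le(N_e-1)\alpha\beta$. Applying (8) to the point of $\mathcal P_k$ nearest to $s_k$ gives

$$
\|U_{k+1}\|^2-\|U_k\|^2=2r_k^\top U_k\phi_k+|r_k|^2|\phi_k|^2\le2\beta\|R_k\|\operatorname{dist}(s_k,\mathcal P_k)+2N_e\alpha^2\beta^2 .
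$$

Hence $\bar U=\max_{k\le T}\|U_k\|$ satisfies $\bar U^2\le2\beta\bar U\sum_{k<T}\operatorname{dist}(s_k,\mathcal P_k)+2N_eT\alpha^2\beta^2$, which implies the claim. $\square$

Set $\psi_k=(\varepsilon_k,p_k)$, with $\psi_k=0$ for $k<0$.

**Estimator I (least squares).** At time $t=k+N_e$, solve the *MHE* problem

$$
\min\ |\check x_k-\bar x_k|^2_{P^{-1}}+\sum_{j=k}^{t}\big(|\check w_j|^2+|y_j-C\check x_j|^2\big)\quad\text{s.t.}\quad \check x_{j+1}=A\check x_j+Bu_j+G\check w_j. \tag{9}
$$

By the standard smoothing formulae [19], its solution is

$$
\check x_k=\bar x_k+P\pi^t_k,\qquad \check w_j=G^\top\pi^t_{j+1},\qquad \pi^t_j=\sum_{l=j}^{t}(F^\top)^{l-j}C^\top S^{-1}\varepsilon_l, \tag{10}
$$

where empty sums are zero. The target is

$$
s_k=(\check x_k-\bar x_k-L\varepsilon_k,\ \check w_k,\dots,\check w_{k+N_c-1})=\sum_{l=1}^{N_e}M_l\,\varepsilon_{k+l},
$$

with constant matrices $M_l$. The feature vector is $\phi_k=(\psi_k,\dots,\psi_{k-N_e})$. The set $\mathcal P_k$ is the centred ball of radius $m_k\sum_l\|M_l\|$, where

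$$
m_k=\max_{\tau_k\le j\le k}|\varepsilon_j|,\qquad \tau_0=\tau_1=0,\qquad \tau_k=2^{i-1}\ \text{ for }2^i\le k<2^{i+1},\ i\ge1.
$$

**Remark 1.** Estimator I needs no bound on the disturbances, and (8) reduces to a scalar search. Indeed, $R_k\phi_k(p)=\Theta p+g$ is affine. Follow the rational curve $p(\mu)=(\mu I-\Theta)^{-1}g$ from $\mu=\infty$ until it meets the boundary of $\mathcal P_k$ or $\mu=0$. Singularities before that point are removable, since the curve is bounded there. The end point satisfies $\Theta p+g=\mu p$, and hence (8).

**Estimator II (set membership).** Given $\mathcal D$, choose a centred closed ball $\mathcal E$ whose radius exceeds the ultimate bound of $|e_k|$ in (6). Divide time into blocks $[t,t+N_e)$, with $t$ a multiple of $N_e$. At the end of a block, choose any $(e^\parallel_0,d^\parallel)\in\mathcal E\times\mathcal D$ for which (6) reproduces the innovations of that block. The targets are

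$$
s_{t+j}=(e^\parallel_j-L\varepsilon_{t+j},\ w^\parallel_j,\dots,w^\parallel_{j+N_c-1}),\qquad 0\le j<N_e .
$$

Such a pair exists whenever $e_t\in\mathcal E$. If none exists, the targets are zero. All targets lie in a product $\mathcal P$ of $N_c+1$ centred balls whose radii do not depend on the windows, and we take $\mathcal P_k=\mathcal P$.

Let $\mathcal H_j$ be the reproducing kernel Hilbert space of the Gaussian kernel in the variables $(\psi_t,\dots,\psi_{t+j})$. The feature $\phi_{t+j}$ is the kernel section at that point, viewed in $\bigoplus_{j<N_e}\mathcal H_j$. It has norm one. We will use that $\mathcal H_j$ is dense in the continuous functions on every compact set [20].

### 3.2 Control problem

**Assumption 2.** The pair $(A,B)$ is stabilisable and $D^\top D\succ0$. The cost is detectable: every disturbance-free trajectory with $z\in\ell^2$ has $(x,u)\in\ell^2$.

Every positive definite stage cost meets the conditions on $(H,D)$. Under Assumption 2 the control Riccati equation has a stabilising solution $X\succeq0$, and the Riccati iterates $X_j$ converge to it geometrically from any $X_0\succeq0$ [19]. Define

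$$
\Omega=D^\top D+B^\top XB,\qquad K=-\Omega^{-1}(B^\top XA+D^\top H),\qquad A_K=A+BK,
$$

and $\Lambda_i=-\Omega^{-1}B^\top(A_K^\top)^iXG$. The optimal input with full knowledge of the future is

$$
u^\flat_k=Kx_k+\sum_{i\ge0}\Lambda_iw_{k+i}.
$$

The solution of (3) is linear, $u_k=K^c\hat x_k+\sum_{i<N_c}\Lambda^c_i\hat w_{k+i|k}$. With $\mathbf K=[K^c,\Lambda^c_0,\dots,\Lambda^c_{N_c-1}]$, equation (7) gives

$$
u_k=K^c(\bar x_k+L\varepsilon_k)+\mathbf Kp_k. \tag{11}
$$

Set $\Lambda_i^c=0$ for $i\ge N_c$. The following facts are standard in preview control (see, for example, Yu et al. [21]).

**Lemma 2.** *(a) There are $c>0$ and $\lambda\in(0,1)$, independent of $N_c$, such that $\|\Lambda_i^c\|\le c\lambda^i$ and*

$$
\|K^c-K\|+\sum_{i\ge0}\|\Lambda^c_i-\Lambda_i\|\le c\lambda^{N_c}.
$$

*(b) Let $(x,u,w,z)$ be a trajectory with $w$ bounded, and let $(\delta x,\delta u,\delta z)$ be a disturbance-free trajectory. Put*

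$$
q=\delta u-K\delta x,\qquad \eta_k=\sum_{i\ge0}(A_K^\top)^iXGw_{k+i},\qquad \beta_k=(Xx_k+A_K^\top\eta_k)^\top\delta x_k .
$$

*Then*

$$
z_k^\top\delta z_k=(u_k-u_k^\flat)^\top\Omega q_k+\beta_k-\beta_{k+1}. \tag{12}
$$

**Proof.** (a) Define $\Omega_j,K_j,A_j$ like $\Omega,K,A_K$, with $X_j$ in place of $X$, and put $N=N_c$. Dynamic programming gives $K^c=K_{N-1}$ and, for $i<N$,

$$
\Lambda^c_i=-\Omega_{N-1}^{-1}B^\top A_{N-2}^\top\cdots A_{N-1-i}^\top X_{N-1-i}G .
$$

Since $A_j\to A_K$, a product of $i$ consecutive factors has norm at most $c\lambda^i$. Replacing the factors by their limits one at a time gives $\|\Lambda_i^c-\Lambda_i\|\le c(i+2)\lambda^N$ for $i<N$. Sum over $i$, add the tail $i\ge N$, and enlarge $\lambda$.

(b) The Riccati equation says that $|Hx+Du|^2+|Ax+Bu|_X^2-|x|_X^2=|u-Kx|_\Omega^2$. Its bilinear form gives

$$
z_k^\top\delta z_k+x_{k+1}^\top X\delta x_{k+1}-x_k^\top X\delta x_k=(u_k-Kx_k)^\top\Omega q_k+(XGw_k)^\top\delta x_{k+1}.
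$$

Now use $XGw_k=\eta_k-A_K^\top\eta_{k+1}$, $\delta x_{k+1}=A_K\delta x_k+Bq_k$ and $u^\flat_k=Kx_k-\Omega^{-1}B^\top\eta_k$. $\square$

### 3.3 Independent versus simultaneous estimation and control

Assumptions 1 and 2 hold from now on. Let $\kappa_{\rm I}$ and $\kappa_{\rm II}$ denote problem (3) fed by Estimators I and II. We first identify the benchmark $\Gamma^*$. The corresponding statement for the $\ell^2$ gain is classical [4].

**Proposition 1.** *$\Gamma^*$ equals the infimum of the squared closed-loop $H_\infty$ norm over all stabilising LTI controllers.*

**Proof.** See Appendix C. $\square$

**Theorem 1.** *Let some stabilising LTI controller achieve the $H_\infty$ norm $\gamma$ for system (1). There are $c>0$, $\lambda\in(0,1)$ and $N_0$ with the following property. For all $N_e\ge1$ and $N_c\ge N_0$ there is $b>0$ such that, under $\kappa_{\rm I}$,*

$$
|x_k|+|u_k|+|x_k-\hat x_k|\le b\big(\lambda^k|x_0|+\|d\|_\infty\big), \tag{13}
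$$

$$
\|z\|_T^2\le\Big(\tfrac43\gamma^2+c\lambda^{N_e}+c\lambda^{N_c}\Big)\|d\|_T^2+b\big(|x_0|+\|d\|_\infty\big)^2\sqrt T \tag{14}
$$

*for all $x_0$, all bounded $d$, all $k\ge0$ and all $T\ge1$. Consequently,*

$$
\limsup_{N_e,N_c\to\infty}\Gamma(\kappa_{\rm I})\le\tfrac43\,\Gamma^* .
$$

**Proof.** See Appendix A. $\square$

Neither the estimator nor the controller uses $\gamma$. In amplitude the limiting ratio is $2/\sqrt3$, a loss of less than 15.5%.

**Theorem 2.** *For every disturbance class $\mathcal D$, the controller $\kappa_{\rm II}$ is admissible for all large $N_c$, and*

$$
\limsup_{N_e,N_c\to\infty}J_0(\kappa_{\rm II},\mathcal D)\le4\,J^*(\mathcal D).
$$

**Proof.** See Appendix B. $\square$

**Remark 2.** The class need not be convex or symmetric. For instance, let $\xi_{k+1}=f(\xi_k,\omega_k)$ and $d_k=g(\xi_k,\omega_k)$, with $f,g$ continuous, $\omega_k$ in a compact set and $\xi_k$ in a compact invariant set. The resulting sequences form a disturbance class. Theorem 2 thus covers any such nonlinear subsystem that the input does not drive.

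**Theorem 3.** *Each item below holds for a suitable plant and costs satisfying Assumptions 1 and 2. In (b) to (d) the plant has any prescribed order $n\ge2$. In (a), (b) and (d) the estimator is followed by (3), with any $N_c$ and $X_0$.*

*(a) For each $\sigma>0$ there are two costs with $\Gamma^*\le1+\sigma^2$ such that every independent estimator gives $\Gamma\ge4/3$ for one of them.*

*(b) With box-bounded disturbances, there are $n$ costs with $J^*\le(1+1/n)^2$ such that every independent estimator gives $J_0\ge4(1-1/n)^2$ for one of them.*

*(c) There is a cost with $\Gamma^*\le129$ for which every time-invariant static feedback of the least-squares estimate $\bar x_k+L\varepsilon_k$ gives $\Gamma\ge(n-2)^2/8$.*

*(d) There is a family of costs with $\Gamma^*\le17$ such that every stable LTI independent estimator gives $\Gamma\ge(\ln n)^2/2$ for one of them.*

**Proof.** See Examples 1 and 2. $\square$

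Finally, consider the nonlinear system

$$
x_{k+1}=f(x_k,u_k)+Gw_k,\qquad y_k=h(x_k)+v_k, \tag{15}
$$

with the same output $z$. A controller has *local gain at most $\Gamma$* if two conditions hold over all $(x_0,d)$ with $|x_0|+\|d\|_\infty$ sufficiently small. First, $\|(x,u)\|_\infty\le b(|x_0|+\|d\|_\infty)$ for some $b$. Second, $\limsup_T\sup_{x_0,d}T^{-1}(\|z\|_T^2-\Gamma\|d\|_T^2)\le0$.

**Corollary 1.** *Let $G$ be invertible. Let $f,h$ be continuous, vanish at the origin and be differentiable there. Suppose that the linearisation satisfies Assumptions 1 and 2, and let $\Gamma^*$ be its benchmark. No Borel controller for (15) has local gain below $\Gamma^*$. For every $\delta>0$, the controller $\kappa_{\rm I}$ designed for the linearisation has local gain at most $\frac43\Gamma^*+\delta$ once the windows are long enough.*

**Proof.** See Appendix C. $\square$

## 4 Examples

The first two examples prove Theorem 3. In both, $A$ is Schur stable and $B=0$, so the input acts as a feedforward compensation in $z$. An independent estimate is then a function of the outputs alone, and (3) gives $u_k=-(D^\top D)^{-1}D^\top H\hat x_k$. The third example shows a limit of the theory.

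### 4.1 Example 1

**Part (a).** Let $x_{k+1}=w_k\in\mathbb R^2$ and $y=x_1/\sigma+v$. With $\alpha=\sqrt{1/3}$ and $\beta=\sqrt{2/3}$, consider the two costs

$$
z^\pm=(\alpha x_2\pm\beta x_1,\ \beta x_2-u).
$$

The controller $u=\pm\alpha\sigma y$ makes $z^\pm$ an orthogonal image of $x$ plus a term of norm $\alpha\sigma|v|$. Thus $\Gamma^*\le1+\sigma^2$.

Nominal *MPC* applies $u=\beta\hat x_2$ for both costs. For the cost $z^\pm$, take $x_0=0$, $v=0$ and $w\equiv(1,\pm\sqrt2)$. The outputs agree in the two cases, and so do the inputs. For $k\ge1$, the mean of the two stage costs is $4\beta^2+2\beta^2+u_k^2\ge4$, while $|d_k|^2=3$. One of the two power gains is therefore at least $4/3$.

**Part (b).** Let $x_{k+1}=w_k\in[-1,1]^n$ and $y=\sum_jx_j+v$, with $|v|\le1$. Consider

$$
z^{(i)}=x_i-\frac1n\sum_jx_j-u,\qquad i=1,\dots,n .
$$

The controller $u=-y/n$ gives $z^{(i)}=x_i+v/n$, so $J^*\le(1+1/n)^2$.

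For the $i$th cost, take $x_0=0$, $v=0$ and the constant $w$ with $i$th entry $-1$ and all other entries $1$. The outputs, and hence the estimates, are the same for all $i$. The inputs $u^{(i)}=\hat x_i-\frac1n\sum_j\hat x_j$ sum to zero, and $z^{(i)}=-(2-2/n)-u^{(i)}$ for $k\ge1$. The mean of the $n$ stage costs is thus at least $4(1-1/n)^2$.

### 4.2 Example 2

**Part (c).** Put $m=n-1$ and $a_j=1-2^{-j}$ for $j=1,\dots,m$. A cascade of first-order all-pass sections gives an orthogonal matrix $U$ and a plant with state $(\xi,\eta)\in\mathbb R^m\times\mathbb R$,

$$
\begin{bmatrix}\xi_{k+1}\\ \eta_{k+1}\end{bmatrix}=U\begin{bmatrix}\xi_k\\ w_k\end{bmatrix},\qquad U=\begin{bmatrix}A_0&*\\ C_0&*\end{bmatrix},\qquad y_k=m\eta_k+v_k,
$$

where $A_0$ has the eigenvalues $a_j$. Orthogonality shows that $(A_0,C_0)$ is observable. It also gives $\xi_k=\sum_{l\ge1}(A_0^\top)^{l-1}C_0^\top\eta_{k+l}$ along bounded trajectories. We can therefore choose a row $h$ such that

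$$
h\xi_k=\sum_{l\ge1}f_l\,\eta_{k+l},\qquad f_l=\sum_{j=1}^m(1-a_j)a_j^{l-1}.
$$

Let $z=h\xi-u$.

Consider the controller $u_k=m^{-1}\sum_{l\ge1}f_ly_{k-l}$. Its gain from $v$ to $z$ is at most one, because $\sum_lf_l=m$. With $\nu=|1-e^{\mathrm i\omega}|$, its gain from $w$ to $z$ at frequency $\omega\ne0$ is

$$
2\Big|\sum_lf_l\sin l\omega\Big|\le2\sum_j\frac{2^{-j}\nu}{4^{-j}+\nu^2/2}\le2\sum_j\min\{2^j\nu,\ 2^{1-j}/\nu\}\le8\sqrt2 .
$$

Hence $\Gamma^*\le129$.

On the other hand, $AA^\top+GG^\top=I$ and $AC^\top=0$. Thus $(A,G)$ is reachable, $P=I$, $AL=0$ and $\bar x\equiv0$. A static feedback of the least-squares estimate is then a function of $y_k$. Let $u^1$ be its value at $y_k=m$.

Every bounded sequence $\eta$ is produced by some initial state and a bounded $w$ of the same power. Take $v=0$.

- For $\eta\equiv1$ we have $h\xi=m$, and the average cost is $(m-u^1)^2$.
- For $\eta_k=(-1)^k$ we have $|h\xi|\le1$, and the average cost is at least $\frac12\max\{|u^1|-1,0\}^2$.

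One of these is at least $(m-1)^2/8$.

**Remark 3.** The same bound applies to a time-invariant joint minimisation in which the past enters only through the least-squares cost (9). Minimising over the backward window leaves a problem whose minimisers depend only on $\bar x_k+L\varepsilon_k$. Adding the two costs, as in [7], therefore does not by itself remove the loss.

**Part (d).** Let $x_k=(w_{k-1},\dots,w_{k-n})$ and $y_k=nw_{k-n}+v_k$. Identify $\mathbb R^2$ with $\mathbb C$. For $\theta\in[0,2\pi)$, let

$$
z_k=\sum_{l=1}^{n-1}\frac{e^{-\mathrm il\theta}}{l}\,w_{k-n+l}-u_k .
$$

We use Fejér's polynomial and a classical averaging argument from Fourier analysis [22]. The controller $u_k=n^{-1}\sum_{l=1}^{n-1}e^{\mathrm il\theta}y_{k-l}/l$ has gain at most one from $v$. Its gain from $w$ is $2|\sum_l\sin(l(\omega-\theta))/l|\le4$. Hence $\Gamma^*\le17$.

For a stable LTI estimator, let $Q_l(\omega)$ be the frequency response from $w_{k-n}$ to the estimate of $w_{k-n+l}$. By causality it contains only nonpositive powers of $e^{\mathrm i\omega}$. For the cost $\theta$, the response from $w_{k-n}$ to $z_k$ at $\omega=\theta$ is

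$$
\sum_{l=1}^{n-1}\frac{1-e^{-\mathrm il\theta}Q_l(\theta)}{l}.
$$

Its mean over $\theta$ is $\sum_{l<n}1/l\ge\ln n$, so its modulus is at least $\ln n$ for some $\theta\notin\{0,\pi\}$. The disturbance $w_k=\cos k\theta$, $v=0$ then gives $\Gamma\ge(\ln n)^2/2$.

### 4.3 Example 3

For $0<\sigma\le1$, consider the globally Lipschitz system

$$
x_1^+=w_1,\quad x_2^+=w_2,\quad x_3^+=x_1-u_1-u_2-\min\{|u_1|,|x_2|\},\quad y=x_1/\sigma+v,
$$

with stage cost $x_3^2+\sigma^4u_1^2+\sigma^2u_2^2$. It forgets its initial state in two steps, so it is incrementally detectable. The controller $u_1=0$, $u_2=\sigma y$ has power gain at most $3\sigma^2$.

With $N_c\ge2$ and no terminal cost, the first input of nominal nonlinear *MPC* minimises

$$
(\hat x_1-g(u_1)-u_2)^2+\sigma^4u_1^2+\sigma^2u_2^2,\qquad g(u_1)=u_1+\min\{|u_1|,|\hat x_2|\}.
$$

At a minimiser the first bracket equals $\sigma^2u_2$. The function $g$ is nondecreasing and has slope at least one on $[0,\infty)$. If $u_2>0$, optimality in $u_1$ therefore forces $u_1\ge0$ and $\sigma^2u_2\le\sigma^4u_1$. Hence $u_2\le\max\{u_1,0\}$ for every estimate.

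From $x_0=0$ with $v=0$, the disturbances $w\equiv(1,0)$ and $w\equiv(1,1)$ give the same outputs and inputs. Let $k\ge1$. If $u_1\le1/3$, the first gives $x_3^+\ge1/3$. Otherwise the two values of $x_3^+$ differ by at least $1/3$. In either case their squares sum to at least $1/18$, while the disturbance powers sum to 3.

Every estimator thus gives power gain at least $1/54$. The ratio to the optimum is unbounded as $\sigma\to0$.

## 5 Conclusions

For unconstrained linear-quadratic problems with time-averaged performance, the advantage of simultaneous estimation and control depends on the estimator it is compared with. Against the usual least-squares estimate it can grow quadratically with the order. Against calibrated moving horizon estimators with long windows, it is at most 4/3 in power gain and 4 under hard disturbance bounds. Both constants are sharp for independent estimators followed by nominal *MPC*.

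The transient term in (14) has a constant that depends on the windows, and we have not shown that it can be removed. Estimator II requires a fixed-point computation and growing memory. Active constraints and peak performance are not covered. Future work may address these points and identify the nonlinear systems, between Corollary 1 and Example 3, for which a finite ratio holds globally.

## Appendix A. Proof of Theorem 1

Let $\kappa^\circ$ be the given LTI controller, started from zero, and put $\Delta=|x_0|+\|d\|_\infty$. The constants $c$ and $\lambda\in(0,1)$ do not depend on the windows, whereas $b$ may. All three may increase from line to line, and none depends on $x_0$, $d$ or $T$. The symbol $\mathcal O$ denotes a term bounded in norm by $b\Delta^2\sqrt T$.

**Step 1: stability.** Put $a_k=\mathbf Kp_k$. By (5) and (11),

$$
\bar x_{k+1}=(A+BK^c)(\bar x_k+L\varepsilon_k)+Ba_k. \tag{A1}
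$$

By Lemma 2(a), there is $N_0$ such that $\|(A+BK^c)^j\|\le c\lambda^j$ for all $N_c\ge N_0$. Equation (6) gives $|e_k|+|\varepsilon_k|\le c(\lambda^k|x_0|+\|d\|_\infty)$. Since $\tau_k\ge k/4-1$, a bound of the same form holds for $m_k$, and for $p_k$ with $b$ in place of $c$. Now (A1) gives (13).

**Step 2: calibration.** The sequence $m_k$ is nondecreasing between consecutive powers of two. Its total upward variation up to time $T+N_e$ is therefore at most $b\Delta\log(T+2)$. Since $|\varepsilon_{k+l}|\le m_{k+l}$,

$$
\operatorname{dist}(s_k,\mathcal P_k)\le\sum_{l=1}^{N_e}\|M_l\|(m_{k+l}-m_k)_+\le b\sum_{j=k}^{k+N_e-1}(m_{j+1}-m_j)_+ .
$$

Lemma 1 with $\alpha=\beta=b\Delta$ yields

$$
\sum_{k<T}r_k\psi_{k-j}^\top=\mathcal O,\qquad 0\le j\le N_e. \tag{A2}
$$

By (10) and Lemma 2(a), the coefficient of $\varepsilon_{k+l}$ in $\mathbf Ks_k$ has norm at most $c(l+1)\lambda^l$. Hence $\|\mathbf Ks\|_T^2\le c\|\varepsilon\|_T^2+\mathcal O$. The case $j=0$ of (A2) gives $\|a\|_T^2=\sum_{k<T}a_k^\top\mathbf Ks_k+\mathcal O$, so $\|a\|_T^2\le\|\mathbf Ks\|_T^2+\mathcal O$. Together with (6) and (A1), this proves

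$$
\|\varepsilon\|_T^2+\|a\|_T^2+\|\mathbf Kr\|_T^2+\|(\bar x,x,u)\|_T^2\le c\|d\|_T^2+\mathcal O. \tag{A3}
$$

**Step 3: splitting the disturbance.** Let $\pi_k=\pi_k^\infty$ in (10), so that $\pi_k=C^\top S^{-1}\varepsilon_k+F^\top\pi_{k+1}$. Define

$$
x_k^\parallel=\bar x_k+P\pi_k,\qquad w_k^\parallel=G^\top\pi_{k+1},\qquad v_k^\parallel=y_k-Cx_k^\parallel .
$$

From (4) and (5), $x^\parallel_{k+1}=Ax_k^\parallel+Bu_k+Gw_k^\parallel$. Since $CPF^\top=L^\top A^\top$, we also have

$$
v_k^\parallel=S^{-1}\varepsilon_k-L^\top A^\top\pi_{k+1},\qquad C^\top v_k^\parallel=\pi_k-A^\top\pi_{k+1}.
$$

The remainders $x^\perp=x-x^\parallel=e-P\pi$ and $d^\perp=d-d^\parallel$ form a trajectory with zero input and zero output:

$$
x^\perp_{k+1}=Ax_k^\perp+Gw_k^\perp,\qquad Cx_k^\perp+v_k^\perp=0 .
$$

It follows that $(d_k^\parallel)^\top d_k^\perp=\pi_{k+1}^\top x^\perp_{k+1}-\pi_k^\top x_k^\perp$. The sequences $\pi$ and $x^\perp$ are bounded by $c\Delta$, so

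$$
\sum_{k<T}(d_k^\parallel)^\top d_k^\perp=\mathcal O. \tag{A4}
$$

**Step 4: comparison.** Put $z^\perp=Hx^\perp$ and $z^\parallel=z-z^\perp$. Mark by $\circ$ the signals obtained with $\kappa^\circ$ from the same $(x_0,d)$. Let $(\delta x,\delta u,\delta z)=(x^\circ-x,u^\circ-u,z^\circ-z)$, which is a disturbance-free trajectory.

When driven by $(x_0^\perp,d^\perp)$, the loop with $\kappa^\circ$ has zero output and zero input, so its response is $z^\perp$. By linearity, its response to $(x_0^\parallel,d^\parallel)$ is

$$
\zeta=z^\circ-z^\perp=z^\parallel+\delta z .
$$

Now $z=(z^\perp+\frac12\zeta)+\frac12(z^\parallel-\delta z)$. The inequality $|f+g|^2\le\frac43|f|^2+4|g|^2$ gives

$$
|z_k|^2\le\tfrac43\big|z_k^\perp+\tfrac12\zeta_k\big|^2+|\zeta_k|^2-4(z_k^\parallel)^\top\delta z_k .
$$

The signals $z^\perp+\frac12\zeta$ and $\zeta$ are the responses of the loop with $\kappa^\circ$ to $d^\perp+\frac12d^\parallel$ and $d^\parallel$, from initial states bounded by $c\Delta$. Using its $H_\infty$ norm and then (A4),

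$$
\begin{aligned}
\|z\|_T^2&\le\gamma^2\Big(\tfrac43\|d^\perp+\tfrac12d^\parallel\|_T^2+\|d^\parallel\|_T^2\Big)-4\sum_{k<T}(z_k^\parallel)^\top\delta z_k+\mathcal O\\
&=\tfrac43\gamma^2\|d\|_T^2-4\sum_{k<T}(z_k^\parallel)^\top\delta z_k+\mathcal O .
\end{aligned} \tag{A5}
$$

**Step 5: the cross term.** Apply (12) to the trajectory $(x^\parallel,u,w^\parallel,z^\parallel)$. All signals are bounded by $b\Delta$, so

$$
\sum_{k<T}(z_k^\parallel)^\top\delta z_k=\sum_{k<T}(u_k-u_k^\flat)^\top\Omega q_k+\mathcal O. \tag{A6}
$$

Run the filter (5) along the loop with $\kappa^\circ$. By (6) it has the same error and innovations. Therefore $\delta x=\bar x^\circ-\bar x$, where

$$
\bar x^\circ_{k+1}=A\bar x_k^\circ+Bu_k^\circ+AL\varepsilon_k,\qquad y_k^\circ=C\bar x_k^\circ+\varepsilon_k,\qquad\bar x_0^\circ=0 .
$$

This is the internally stable loop with $\kappa^\circ$, driven by $\varepsilon$. Combining it with (A1),

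$$
q_k=\sum_{j=0}^kQ_j\begin{bmatrix}\varepsilon_{k-j}\\ a_{k-j}\end{bmatrix},\qquad\|Q_j\|\le c\lambda^j. \tag{A7}
$$

In particular, $\|q\|_T^2\le c\|d\|_T^2+\mathcal O$.

Let $s_k^\infty=(x_k^\parallel-\bar x_k-L\varepsilon_k,\,w_k^\parallel,\dots,w^\parallel_{k+N_c-1})$. Equation (11) gives $u_k-u_k^\flat=-\mathbf Kr_k+\iota_k$, where

$$
\iota_k=\mathbf K(s_k-s_k^\infty)+(K^c-K)x_k^\parallel+\sum_{i\ge0}(\Lambda_i^c-\Lambda_i)w^\parallel_{k+i}. \tag{A8}
$$

The first term involves only $\varepsilon_{k+l}$ with $l>N_e$, with coefficients bounded by $c(l+1)\lambda^l$. Lemma 2(a) and (A3) then give

$$
\|\iota\|_T^2\le c(\lambda^{N_e}+\lambda^{N_c})^2\|d\|_T^2+\mathcal O .
$$

In $\sum_{k<T}(\mathbf Kr_k)^\top\Omega q_k$, the lags $j\le N_e$ of (A7) contribute $\mathcal O$ by (A2). The remaining lags contribute at most $c\lambda^{N_e}\|\mathbf Kr\|_T\|(\varepsilon,a)\|_T$ in modulus. By (A3), (A6) and Young's inequality,

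$$
\Big|\sum_{k<T}(z_k^\parallel)^\top\delta z_k\Big|\le c(\lambda^{N_e}+\lambda^{N_c})\|d\|_T^2+\mathcal O .
$$

Substitution in (A5) proves (14). The last assertion follows from Proposition 1 by letting $\gamma^2$ approach $\Gamma^*$. $\square$

## Appendix B. Proof of Theorem 2

Fix an admissible Borel controller $\kappa^\circ$. Let $V_N$ be the supremum of $\|z^\circ\|_N^2/N$ over $x_0\in\mathcal E$ and $d\in\mathcal D$. Then $\limsup_NV_N\le J_0(\kappa^\circ,\mathcal D)$. It suffices to prove that, for $N_c\ge N_0$,

$$
J_0(\kappa_{\rm II},\mathcal D)\le4V_{N_e}+c/N_e+c\lambda^{N_c}, \tag{B1}
$$

where $c$ and $\lambda$ do not depend on the windows or on the initial state.

**Step 1: a limiting distribution of blocks.** By Lemma 2(a), $|\mathbf Kp|\le c$ on $\mathcal P$. Equations (6) and (A1) show that $\kappa_{\rm II}$ is admissible. Fix a bound on $|x_0|$. After a transient whose length depends only on that bound, $e_k\in\mathcal E$ and $|\bar x_k|\le c$.

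Take a sequence of runs, of lengths tending to infinity, that attains the limit superior in (2) with $\Gamma=0$. For each complete block starting at a time $t$ after the transient, record

$$
\big(\bar x_t,\ e_t,\ (d_{t+j})_{j\ge0},\ e_0^\parallel,\ d^\parallel,\ p_t,\dots,p_{t+N_e-1}\big).
$$

The records lie in a compact metric space on which the true pair and the chosen pair produce the same $N_e$ innovations. Every signal in the block is a continuous function of the record. Along a subsequence, the empirical distributions of the records converge weakly. Let $\mathbb E$ denote expectation under the limit, and number the block by $j=0,\dots,N_e-1$. The limiting average cost is $\mathbb E\|z\|_{N_e}^2/N_e$.

All targets lie in $\mathcal P$, so the bound of Lemma 1 is $O(\sqrt T)$. Hence $\mathbb E[r_j\,g(\psi_0,\dots,\psi_j)]=0$ for every $g\in\mathcal H_j$. By density,

$$
\mathbb E[r_j\mid\psi_0,\dots,\psi_j]=0. \tag{B2}
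$$

**Step 2: comparison.** For a given record, run $\kappa^\circ$ from the initial state $e_0$ with disturbance $d$. The filter (5), started at zero along this loop, has errors $e_j$ and innovations $\varepsilon_j$. By induction, its state $\bar x_j^\circ$ and the input $u_j^\circ$ are Borel functions of $\varepsilon_0,\dots,\varepsilon_j$.

Running $\kappa^\circ$ from $e_0^\parallel$ with $d^\parallel$ therefore gives the same $\bar x^\circ$ and $u^\circ$. Call the two responses $z^\circ$ and $\zeta$. Both $\|z^\circ\|_{N_e}^2$ and $\|\zeta\|_{N_e}^2$ are at most $N_eV_{N_e}$.

By (5) and (6), $x^\parallel=\bar x+e^\parallel$ is a trajectory with input $u$ and disturbance $w^\parallel$. Let $z^\parallel=Hx^\parallel+Du$. The disturbance-free trajectory $(\delta x,\delta u)=(\bar x^\circ-\bar x,\,u^\circ-u)$ has

$$
\delta z=z^\circ-z=\zeta-z^\parallel .
$$

Since $|\delta z_j|^2=|\zeta_j|^2-|z_j^\parallel|^2-2(z_j^\parallel)^\top\delta z_j$,

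$$
|z_j|^2\le2|z_j^\circ|^2+2|\delta z_j|^2\le2|z_j^\circ|^2+2|\zeta_j|^2-4(z_j^\parallel)^\top\delta z_j. \tag{B3}
$$

**Step 3: the cross term.** All these trajectories are bounded by $c$, so the boundary terms in (12) are bounded by $c$. The computation in (A8), now without its first term, gives $|u_j-u_j^\flat+\mathbf Kr_j|\le c\lambda^{N_c}$.

By (A1), $q_j$ is a bounded Borel function of $\psi_0,\dots,\psi_j$, plus a term due to $\bar x_0$ of norm at most $c\lambda^j$. Thus (B2) gives $|\mathbb E[(\mathbf Kr_j)^\top\Omega q_j]|\le c\lambda^j$. Summing (12),

$$
\Big|\mathbb E\sum_{j<N_e}(z_j^\parallel)^\top\delta z_j\Big|\le c+cN_e\lambda^{N_c}.
$$

Together with (B3), this proves (B1). $\square$

## Appendix C. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** Let $\gamma_*$ be the infimal $H_\infty$ norm. Clearly $\Gamma^*\le\gamma_*^2$. For the converse, assume $\gamma_*>0$.

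Write the input as $u=K\bar x+q$. On the time axis $\mathbb Z$,

$$
z=T_1d+T_2q,\qquad\varepsilon=T_3d,
$$

with stable LTI systems satisfying $T_2^*T_2=\Omega$ and $T_3T_3^*=S$. The stabilising LTI controllers are given by $q=Q\varepsilon$ with $Q$ stable and causal. Let $\ell^2_+\subset\ell^2(\mathbb Z)$ consist of the sequences that vanish at negative times. The four-block distance formula [23, Chapter 8], [24] states that

$$
\gamma_*=\sup\big\{\operatorname{dist}(T_1d,\,T_2\ell^2_+):\ \|d\|_2=1,\ T_3d\in\ell^2_+\big\}.
$$

Fix $0<\gamma<\gamma_*$ and a feasible $d^0$ whose distance exceeds $\gamma$. We may take $d^0$ exponentially decaying in both directions. Indeed, the orthogonal projector onto $\{d:T_3d\in\ell_+^2\}$ is $I-T_3^*S^{-1}\Pi_-T_3$, where $\Pi_-$ restricts to negative times, and it maps finitely supported sequences to exponentially decaying ones.

Let $\mu_N$ be the minimum of $\sum_{|j|\le N}|(T_1d^0+T_2q)_j|^2$ over $q$ supported in $[0,N]$. This sequence is nondecreasing and bounded. Since $D$ is injective, each fixed entry of the minimisers stays bounded as $N\to\infty$. A diagonal limit $q$ satisfies $\|T_1d^0+T_2q\|_2^2\le\lim_N\mu_N$, and $q\in\ell^2_+$ by Assumption 2. Hence $\mu_N\ge\gamma^2$ for some $N$.

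Let $\sigma_t$, $t\in\mathbb Z$, be independent uniform signs, and let $e^0$ be the two-sided response of (6) to $d^0$. Apply any admissible Borel controller with

$$
d_k=\sum_t\sigma_td^0_{k-t},\qquad x_0=\sum_t\sigma_te^0_{-t}.
$$

These data are uniformly bounded, and $\mathbb E|d_k|^2=1$. Because $T_3d^0\in\ell^2_+$, the signals $\varepsilon_k$ and $q_k$ depend only on the $\sigma_t$ with $t\le k$. For $t,k\ge0$, linearity therefore gives

$$
\mathbb E[\sigma_tz_k]=(T_1d^0+T_2q^t)_{k-t},
$$

where $q^t_j=\mathbb E[\sigma_tq_{t+j}]$ for $j\ge0$ and $q^t_j=0$ for $j<0$. By Bessel's inequality,

$$
\mathbb E\|z\|_T^2\ge\sum_{t=N}^{T-N-1}\ \sum_{k<T}\big|\mathbb E[\sigma_tz_k]\big|^2\ge(T-2N)\gamma^2. \tag{C1}
$$

The power gain is thus at least $\gamma^2$. Let $\gamma\uparrow\gamma_*$. $\square$

**Proof of Corollary 1.** A trajectory of (15) with disturbance $d$ is a trajectory of the linearisation with disturbance

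$$
\tilde d_k=d_k+\big(G^{-1}(f(x_k,u_k)-Ax_k-Bu_k),\ h(x_k)-Cx_k\big),
$$

and conversely. For any $\theta>0$, near the origin, $|\tilde v_k-v_k|\le\theta|x_k|$ and $|\tilde d_k-d_k|\le\theta(|x_k|+|u_k|)$.

Fix windows for which the coefficient in (14) is below $\frac43\Gamma^*+\delta$. Take $\theta\le1/(6b)$ and $\Delta=|x_0|+\|d\|_\infty$ small. Suppose that $|\tilde d_j|\le2\Delta$ for $j<k$. Causality and (13) give, in turn,

$$
|x_k|\le3b\Delta,\qquad|\tilde v_k|\le2\Delta,\qquad|u_k|\le3b\Delta,\qquad|\tilde d_k|\le2\Delta .
$$

These bounds therefore hold for all $k$. By (A3), $\|\tilde d\|_T\le\|d\|_T+c\theta\|\tilde d\|_T+O(T^{1/4})$. For small $\theta$, inserting this in (14) proves the upper bound.

Conversely, let a Borel controller have local gain at most $\Gamma$. Apply it to the linearisation, with the random data of the preceding proof multiplied by a small $\rho>0$. The same induction, with the roles of $d$ and $\tilde d$ exchanged, gives $\|(x,u)\|_\infty=O(\rho)$. Hence $\|d-\tilde d\|_\infty=o(\rho)$. By (C1), $\Gamma(\rho^2+o(\rho^2))\ge\gamma^2\rho^2$. Letting $\rho\to0$ and then $\gamma\uparrow\gamma_*$ gives $\Gamma\ge\Gamma^*$. $\square$
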